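# An Integral Test for the Escape of 0-1 Bayes Estimators under Log-Concave Tilts of a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassett and Deride proved that, for a log-concave posterior on $\mathbb R^n$, Bayes estimators under a shrinking 0-1 loss accumulate at a maximum a posteriori (MAP) estimator. We show that this fails on every infinite-dimensional separable Banach space, and we measure the failure. Fix a centered Gaussian prior with full support, and consider the total variation limits of posteriors with continuous convex negative log-likelihood. Arbitrarily close to the prior there is such a limit that has no strong, weak or generalized MAP estimator, and whose exact and approximate Bayes estimators tend to infinity. Within this class, an integral test determines the possible speeds of escape, up to a factor of four in the radius $r$ of the loss. The test is exact when the small ball exponent of the prior has order $r^{-\alpha}$. For a Brownian prior in the supremum or $L^2$ norm, escape at speed at least $r^{-1/2}(\log 1/r)^{-\beta}$ is possible if and only if $\beta>1/4$.

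## 1 Introduction

This article asks how far the limiting relationship between Bayes and MAP estimators extends for log-concave posteriors. Under the 0-1 loss of radius $r$, a Bayes estimator is the center of a most probable ball of radius $r$. Bassett and Deride [1] showed that these centers need not approach the mode as $r\to0$. In their example the density has infinitely many bumps, and the centers run off to infinity along them. They also gave a level-set condition that prevents this, and verified it for every log-concave density on $\mathbb R^n$.

We show that finite dimension is essential to their result. Our posteriors are the *log-concave tilts* of a centered, fully supported Gaussian prior on an infinite-dimensional separable Banach space. These are the total variation limits of posteriors whose negative log-likelihood is continuous and convex. The answer is expressed through an effective dimension $N(r)$ of the prior at scale $r$, and through the nondecreasing functions $g:[0,\infty)\to[0,\infty)$ with
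$$\int_1^\infty \frac{g(s)^4}{s^2}\,ds<\infty. \tag{1}$$
First, for each such $g$ we construct a log-concave tilt that has no MAP estimator and whose Bayes estimators have norm at least $g(N(2r))$ for all small $r$ (Theorem 4.1). Second, for each log-concave tilt we find such a $g$ for which the Bayes estimators have norm at most $g(N(r/2))$ when $r\le1$ (Theorem 5.4). When the small ball exponent has order $r^{-\alpha}$, the two results combine into a necessary and sufficient condition (Corollary 5.5).

MAP estimation on Banach spaces has a substantial literature. Dashti, Law, Stuart and Voss [8] defined MAP estimators through small balls, and weaker definitions followed in [9] and [6]. These are classified in [10]. Extending [8] and [11], Lambley [12] treated Gaussian priors on all separable Banach spaces. He proved that asymptotically maximizing centers accumulate at a MAP estimator if the negative log-likelihood is continuous and satisfies a mild lower bound. Every continuous convex function meets his hypotheses. On the negative side, MAP estimators can fail to exist because ball probabilities oscillate [13]. Strong MAP estimators can also fail to exist because of hard constraints, which is the reason for the generalized definition in [6].

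Our example uses neither oscillation nor constraints. It is log-concave and equivalent to the prior, and it shows that the convex case of Lambley's theorem does not survive limits in total variation. It exploits the gap between Hilbert–Schmidt and trace class perturbations of a Gaussian measure, whose effect on small ball ratios was observed by Mayer-Wolf and Zeitouni [15]. The upper bound builds on the transport method of Talagrand [20] and Cordero-Erausquelin [7], and on Caffarelli's contraction theorem [5]. We know of no earlier result on the speed of escape.

Section 2 defines the estimators and the class of posteriors. Section 3 collects facts on proximal mappings and introduces $N(r)$. Section 4 contains the counterexample, and section 5 the matching upper bound. One transport lemma is proved in the appendix.

As for notation, $\|\cdot\|$ is the norm of the parameter space and $B(\theta,r)$ is a closed ball for it. Euclidean and Cameron–Martin norms are written $|\cdot|$, and $\operatorname{dist}$ is Euclidean distance. The symbol $\mathbb E$ denotes integration in $y$ against the standard Gaussian measure $\gamma_n$ on $\mathbb R^n$.

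## 2 Bayesian Background

The following assumption is in force throughout.

**Assumption 2.1.** The parameter space $\Theta$ is an infinite-dimensional separable real Banach space. The prior $\gamma$ is a centered Gaussian measure on $\Theta$ with full support.

Every such space carries such a prior. We recall some facts from [3]. The Cameron–Martin space $H$ is dense in $\Theta$, its closed balls are compact in $\Theta$, and $\gamma(H)=0$. There is a constant $\sigma$ with $\|h\|\le\sigma|h|$ on $H$.

There are functionals $\xi_k\in\Theta^*$, independent and standard normal under $\gamma$, and an orthonormal basis $(e_k)$ of $H$ with $\xi_k(h)=\langle e_k,h\rangle$. The projections $P_nz=\sum_{k\le n}\xi_k(z)e_k$ converge to $z$ almost surely and in every $L^p(\gamma)$, $p<\infty$. We identify $H_n=\operatorname{span}(e_1,\dots,e_n)$ with $\mathbb R^n$, so that $P_n$ has law $\gamma_n$. By Jensen's inequality, $\int f\circ P_n\,d\gamma\le\int f\,d\gamma$ for continuous convex $f\geq0$. For $h\in H_n$, the Cameron–Martin formula reads
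$$\int f\,d\gamma=\int f(z+h)\,e^{-\langle h,P_nz\rangle-|h|^2/2}\,d\gamma(z). \tag{2}$$

We fix the observation and omit it from the notation. A posterior is then a probability measure $\mu$ whose density with respect to $\gamma$ is the normalized likelihood.

**Definition 2.2.** A probability measure $\mu\ll\gamma$ is a *log-concave tilt* of $\gamma$ if $d\mu/d\gamma$ is an $L^1(\gamma)$ limit of probability densities $e^{-\Phi}$, where $\Phi:\Theta\to\mathbb R$ is continuous and convex.

On $\mathbb R^n$ this definition would give exactly the posteriors with log-concave likelihood. The measures $e^{-\Phi}\gamma$ are log-concave [4], and hence so are their limits. In particular,
$$\mu\big(B(\tfrac{\theta+\theta'}2,r)\big)^2\ge\mu(B(\theta,r))\,\mu(B(\theta',r)). \tag{3}$$
The function $r\mapsto\gamma(B(\theta,r))$ is positive and log-concave, hence continuous. Spheres are therefore null, and open and closed balls are interchangeable.

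**Lemma 2.3.** *Let $\mu$ be a log-concave tilt of $\gamma$. There are $n_k\to\infty$ and Lipschitz convex functions $\Phi_k$ on $H_{n_k}$ such that $\mathbb Ee^{-\Phi_k}=1$ and $e^{-\Phi_k\circ P_{n_k}}\to d\mu/d\gamma$ in $L^1(\gamma)$.*

*Proof.* A continuous convex $\Phi$ is the increasing limit of the envelopes $\inf_w\{\Phi(w)+k\|z-w\|\}$, which are finite, Lipschitz and convex for large $k$. Fernique's theorem and dominated convergence reduce the claim to Lipschitz $\Phi$. In that case $e^{-\Phi\circ P_n}$ converges almost surely to $e^{-\Phi}$ and is bounded in $L^2(\gamma)$, so it converges in $L^1(\gamma)$. Normalize and take a diagonal sequence. ∎

The 0-1 loss of radius $r$ equals $0$ if $\|\theta-z\|<r$ and $1$ otherwise. Its Bayes estimators are the maximizers of $\theta\mapsto\mu(B(\theta,r))$. They exist when $\Theta$ is a separable dual space, such as a Hilbert space [19]. To cover every $\Theta$, put
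$$M(r)=\sup_\theta\mu(B(\theta,r)),\qquad \Theta_r=\{\theta:\mu(B(\theta,r))\ge M(r)/2\}.$$
The set $\Theta_r$ of *approximate Bayes estimators* is nonempty and contains every Bayes estimator. Both of our bounds apply to all of its elements.

There are three usual definitions of a MAP estimator in this setting. A point $\theta$ is

- a *strong* MAP estimator if $\mu(B(\theta,r))/M(r)\to1$ as $r\to0$;
- a *weak* MAP estimator if it lies in the support of $\mu$ and $\limsup_{r\to0}\mu(B(\theta',r))/\mu(B(\theta,r))\le1$ for all $\theta'$;
- a *generalized* MAP estimator if for every sequence $r_k\to0$ there are $\theta_k\to\theta$ with $\mu(B(\theta_k,r_k))/M(r_k)\to1$.

## 3 Proximal Mappings and Gaussian Measures

### 3.1 General setting

Let $V:\mathbb R^n\to\mathbb R^n$ be a Lipschitz gradient field. Its Gaussian divergence is $\delta V=\langle y,V\rangle-\operatorname{tr}\nabla V$. We use the standard identities [17, §1.3]
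$$\mathbb E[u\,\delta V]=\mathbb E\langle\nabla u,V\rangle,\qquad \mathbb E(\delta V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big), \tag{4}$$
where $u\in W^{1,2}(\gamma_n)$. Taking $u=1$ gives $\mathbb E\langle y,V\rangle=\mathbb E\operatorname{tr}\nabla V$.

We also use the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, and the inequality of Bobkov and Götze [2],
$$\mathbb Ee^{-(f-\mathbb Ef)}\le\exp\big(\tfrac12\mathbb E|\nabla f|^2\big)\quad\text{for convex }f. \tag{5}$$
To see (5), let $W$ be the quadratic Wasserstein distance from $\gamma_n$ to the probability measure proportional to $e^{-f}\gamma_n$. Convexity and Talagrand's inequality [20] give $\log\mathbb Ee^{-f}\le-\mathbb Ef+(\mathbb E|\nabla f|^2)^{1/2}W-W^2/2$.

We call $V$ a *proximal mapping* if $0\le\nabla V\le I$ almost everywhere. If $V$ is proximal, so is $\mathrm{id}-V$. Projections onto closed convex sets are examples. Both halves of the integral test come from the next lemma, which says that proximal mappings living on very different numbers of dimensions are almost orthogonal.

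**Lemma 3.1.** *Let $j$ range over a finite set of positive integers. Let $V_j$ be proximal mappings with $\mathbb EV_j=0$ and $\mathbb E\operatorname{tr}\nabla V_j\le3\cdot4^j$. For real $c_j$, the field $V=\sum c_jV_j$ satisfies*
$$\mathbb E|V|^2\le9\sum c_j^24^j,\qquad\mathbb E(\delta V)^2\le18\sum c_j^24^j .$$

*Proof.* We have $0\le\operatorname{tr}(\nabla V_i\nabla V_j)\le\min\{\operatorname{tr}\nabla V_i,\operatorname{tr}\nabla V_j\}$. Put $b_j=2^j|c_j|$. The Poincaré inequality, applied to each coordinate, gives
$$\mathbb E|V|^2\le\mathbb E\operatorname{tr}\big((\nabla V)^2\big)\le3\sum_{i,j}b_ib_j2^{-|i-j|}\le9\sum_jb_j^2 .$$
The second bound follows from (4). ∎

### 3.2 The effective dimension

For $r>0$ define
$$d_r(z)=\inf\{|h|:h\in H,\ \|z-h\|\le r\},\qquad N(r)=\int d_r^2\,d\gamma .$$
Thus $N(r)$ is the mean Cameron–Martin energy needed to approximate a draw from the prior within $r$. For a prior on $\mathbb R^n$ it would increase to $n$ as $r\to0$.

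**Lemma 3.2.** *The function $N$ is finite, continuous and nonincreasing, with $N(0+)=\infty$ and $N(\infty)=0$. Moreover $\operatorname{Var}_\gamma d_r\le1$, and*
$$N_n(r):=\mathbb E\operatorname{dist}\big(y,B(0,r)\cap H_n\big)^2\to N(r)\quad\text{as }n\to\infty .$$

*Proof.* Since $H$ is dense, $d_r(z)$ is finite. It is convex and nonincreasing in $r$, hence continuous in $r$. Let $d_{r,n}(z)=\operatorname{dist}(P_nz,B(0,r)\cap H_n)$. Suppose $P_nz\to z$, and let $r'<r<r''$.

If $h\in H$ and $\|z-h\|\le r'$, then $\|P_nz-P_nh\|\le r$ for large $n$. Hence $\limsup d_{r,n}(z)\le d_{r'}(z)$. For large $n$, any $h\in H_n$ with $\|P_nz-h\|\le r$ has $\|z-h\|\le r''$. Hence $\liminf d_{r,n}(z)\ge d_{r''}(z)$. It follows that $d_{r,n}\to d_r$ almost surely.

Each $d_{r,n}$ is a 1-Lipschitz function of a standard Gaussian vector. It therefore has variance at most $1$ and uniformly sub-Gaussian tails about its median. The medians are bounded, because the limit is finite. So $d_{r,n}\to d_r$ in $L^2(\gamma)$.

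Continuity of $N$ and $N(\infty)=0$ follow by dominated convergence. Since balls of $H$ are closed in $\Theta$, we have $d_r(z)\uparrow\infty$ as $r\downarrow0$ for every $z\notin H$. This gives $N(0+)=\infty$. ∎

## 4 Counterexample

In this section we refute the claim that, for a log-concave posterior on $\Theta$, the Bayes estimators must have a limit point as $r\to0$.

**Theorem 4.1.** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and satisfy (1), and let $\varepsilon>0$. There is a log-concave tilt $\mu$ of $\gamma$, equivalent to $\gamma$ and with $\|d\mu/d\gamma-1\|_{L^1(\gamma)}<\varepsilon$, that has the following properties.*

*(i) As $r\to0$, $\inf_{\theta\in\Theta_r}\|\theta\|\to\infty$. For all small $r$, this infimum is at least $g(N(2r))$.*

*(ii) For every $\theta\in\Theta$ there is a $\theta'\in H$ with $\mu(B(\theta,r))/\mu(B(\theta',r))\to0$ as $r\to0$.*

*In particular, $\mu$ has no strong, weak or generalized MAP estimator.*

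We use one convex penalty for each scale. Each penalty is the maximum of a roughness term and a decreasing affine function of the first coordinate. At a typical draw from the prior the roughness term is the larger, and it is nearly constant. On a small ball centered on the first coordinate axis the affine term is the larger, and it pushes the ball along the axis.

*Proof.* Write $t=\xi_1$ and $e=e_1$, and let $\kappa$ be the norm of $t$ in $\Theta^*$. By Lemma 3.2 there are radii $r_j\downarrow0$, $j\ge1$, with $N(r_j)=4^j$. Put
$$L_j=4\kappa\,g(4^{j+1})+24j,\qquad a_j=4L_j^2\,4^{-j}.$$
By (1) and the monotonicity of $g$,
$$\sum_ja_j^24^j=16\sum_jL_j^44^{-j}<\infty. \tag{6}$$
Define
$$q_j(z)=\inf_{h\in H,\ s\in\mathbb R}\Big\{|h|^2+\frac{4^j}{r_j^2}\|z-h-se\|^2\Big\},\qquad\psi_j(z)=4^j\Big(\frac12-\frac{t(z)}{4L_j}\Big).$$
The function $q_j$ is the square of a continuous seminorm, and $q_j(z+se)=q_j(z)$. Since $q_j\le d_{r_j}^2+4^j$, its mean $m_j=\int q_j\,d\gamma$ is at most $2\cdot4^j$. The penalties are the continuous convex functions
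$$\Psi_j=a_j\big(\max\{q_j,\psi_j\}-m_j\big)=a_j(q_j-m_j)+a_j(\psi_j-q_j)_+ .$$
We carry out four calculations.

**i. The affine terms are rarely active.** Suppose $(h,s)$ gives a value below $4^j$ in the definition of $q_j(z)$. Then $w=z-h-se$ has $\|w\|\le r_j$. Moving the $e$-component of $h$ into $s$ does not raise the value, so we may assume $t(h)=0$. Then $|s|=|t(z)-t(w)|\le|t(z)|+\kappa r_1$, and $d_{r_j}(z)\le|h|+|s|$. Therefore
$$\sqrt{q_j}\ge\min\{2^j,\ d_{r_j}-|t|-\kappa r_1\}.$$
By Lemma 3.2, $\|d_{r_j}-2^j\|_{L^2(\gamma)}\le2$. Chebyshev's inequality gives $\gamma(q_j<\frac344^j)=O(4^{-j})$. Also $\psi_j\le\frac344^j$ unless $t<-L_j$, and $L_j\ge j$. Hence
$$\sum_j\gamma(\psi_j>q_j)<\infty. \tag{7}$$

**ii. The series $\sum\Psi_j$ defines a posterior.** For $v\in H$, replacing $h$ by $h\pm v$ in the definition of $q_j$ shows that
$$q_j(z+v)+q_j(z-v)-2q_j(z)\le2|v|^2 .$$
As $q_j$ is also convex, $V_j=\frac12\nabla(q_j|_{H_n})$ is a proximal mapping. It is odd, so it has mean zero. By (4) and the 2-homogeneity of $q_j$,
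$$\mathbb E\operatorname{tr}\nabla V_j=\mathbb E\langle y,V_j\rangle=\mathbb Eq_j\le m_j\le2\cdot4^j .$$

Let $U_{i,k}=\sum_{j=i}^ka_j(q_j-m_j)$ and $v_i=36\sum_{j\ge i}a_j^24^j$. By (6), $v_i\to0$. Lemma 3.1 gives $\mathbb E|\nabla(U_{i,k}|_{H_n})|^2\le v_i$. Apply the Poincaré inequality and (5) on $H_n$, and let $n\to\infty$. Since $q_j\circ P_n\to q_j$ almost surely and in $L^2(\gamma)$, Fatou's lemma gives
$$\int U_{i,k}^2\,d\gamma\le v_i,\qquad\int e^{-2U_{i,k}}\,d\gamma\le e^{2v_i}. \tag{8}$$

By (7) and the first bound in (8), $\sum_{j=i}^k\Psi_j$ converges in probability as $k\to\infty$. Its limit $\Phi^{(i)}$ is almost surely finite, and $\Phi^{(i)}\to0$ in probability as $i\to\infty$. Since $\sum_{j=i}^k\Psi_j\ge U_{i,k}$, the functions $\exp(-\sum_{j=i}^k\Psi_j)$ are uniformly bounded in $L^2(\gamma)$. They therefore converge in $L^1(\gamma)$ to $e^{-\Phi^{(i)}}$, and $e^{-\Phi^{(i)}}\to1$ in $L^1(\gamma)$.

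Fix a large $i$. Let $\mu$ and $\mu_k$ be the probability measures proportional to $e^{-\Phi^{(i)}}\gamma$ and $\exp(-\sum_{j=i}^k\Psi_j)\gamma$. Then $\mu_k\to\mu$ in total variation. So $\mu$ is a log-concave tilt, it is equivalent to $\gamma$, and its density is within $\varepsilon$ of $1$ in $L^1(\gamma)$.

**iii. A ball can be moved to the axis at limited cost.** Let $\ell_k=d\mu_k/d\gamma$ and assume $\kappa r\le1$. Given $\theta\in\Theta$, put $s=t(\theta)+1$. For $z\in B(\theta,r)$ we have $0\le s-t(z)\le2$. On this ball the reflection $z\mapsto2se-z$ preserves every $q_j$ and does not decrease $t$. Hence $\ell_k(2se-z)\ge\ell_k(z)$. By (2) and the symmetry of $\gamma$,
$$\mu_k(B(2se-\theta,r))=\int_{B(\theta,r)}\ell_k(2se-z)\,e^{-2s(s-t(z))}\,d\gamma(z)\ge e^{-4|s|}\mu_k(B(\theta,r)).$$
Now (3) yields
$$\mu_k(B(se,r))\ge e^{-2|s|}\mu_k(B(\theta,r)). \tag{9}$$

**iv. A step along the axis gains a large factor.** Assume in addition that $i\le j\le k$, $r\le r_j/2$ and $|t(\theta)|\le L_j/4$. For $z\in B(se,r)$ we have
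$$q_j(z+e)=q_j(z)\le4^j/4,\qquad t(z+e)\le s+2\le L_j .$$
So $\psi_j\ge q_j$ at both $z$ and $z+e$, and $\Psi_j(z+e)=\Psi_j(z)-L_j$. No other penalty increases when $e$ is added. By (2),
$$\mu_k(B((s+1)e,r))=\int_{B(se,r)}\ell_k(z+e)\,e^{-t(z)-1/2}\,d\gamma(z)\ge e^{L_j-s-3/2}\mu_k(B(se,r)).$$
Combine this with (9), use $|s|\le L_j/4+1$, and let $k\to\infty$. We obtain
$$\mu\big(B((t(\theta)+2)e,r)\big)\ge e^{L_j/4-5}\,\mu(B(\theta,r)) \tag{10}$$
whenever $j\ge i$, $r\le\min\{r_j/2,1/\kappa\}$ and $|t(\theta)|\le L_j/4$.

For fixed $\theta$ we may let $j\to\infty$ as $r\to0$ in (10). This proves (ii).

For (i), let $r$ be small and choose $j\ge i$ with $r_{j+1}<2r\le r_j$. Since $L_j\ge24$, the factor in (10) exceeds $2$. Every $\theta\in\Theta_r$ must therefore satisfy $\kappa\|\theta\|\ge|t(\theta)|>L_j/4$. As $N(2r)\le4^{j+1}$, this gives
$$\|\theta\|\ge g(N(2r))+6j/\kappa ,$$
and $j\to\infty$ as $r\to0$. Finally, (i) excludes strong and generalized MAP estimators, and (ii) excludes weak ones. ∎

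The limit in Definition 2.2 is needed, because each $\mu_k$ has a strong MAP estimator by [12]. As in [1, §4], one may also take $\mu$ itself as the prior and let the observation be independent of the parameter. The posterior is then log-concave, and the Bayes estimators escape, for every observation.

## 5 Growth results

We now show that no log-concave tilt escapes faster than (1) allows. The main step is an inequality on $\mathbb R^n$ whose constant depends on neither the dimension nor the norm.

A convex body is a compact convex set with nonempty interior. For a convex body $K\subset\mathbb R^n$, let $T_K$ be the Brenier map from $\gamma_n$ to $\gamma_n(\,\cdot\mid K)$. This is the unique gradient of a convex function that carries the first measure to the second. Caffarelli's theorem [5] states that the Brenier map from $\gamma_n$ to a measure with log-concave density relative to $\gamma_n$ is 1-Lipschitz. Hence $T_K$ and
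$$V_K=\mathrm{id}-T_K$$
are proximal mappings, and $T_K$ takes values in $K$. By uniqueness, $T_{-K}(y)=-T_K(-y)$. In particular, $V_B$ is odd when $B=-B$.

The following lemma is proved in Appendix A. Part (i) is a case of Talagrand's inequality.

**Lemma 5.1.** *Let $B=-B$ be a convex body in $\mathbb R^n$.*

*(i) $\mathbb E|V_B|^2\le-2\log\gamma_n(B)$.*

*(ii) If $K$ is a convex body with $K-K\subseteq2B$, and $\Delta=\log(\gamma_n(B)/\gamma_n(K))$, then*
$$\operatorname{dist}(0,K)^2\le\mathbb E(\delta V_K-\delta V_B)^2\le4\Delta .$$

*(iii) $\mathbb E\operatorname{tr}\nabla V_B\le3\,\mathbb E\operatorname{dist}(y,\tfrac12B)^2$.*

We first use it to prove the finite-dimensional inequality.

**Theorem 5.2.** *Let $\rho,c\in(0,1]$. Let $\Phi$ be a Lipschitz convex function on $\mathbb R^n$ with $\mathbb Ee^{-\Phi}=1$ and $\mathbb Ee^{-\Phi/2}\ge\rho$. For $j$ in a finite set of positive integers, let $B_j=-B_j$ and $D_j$ be convex bodies with*
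$$\mathbb E\operatorname{dist}(y,\tfrac12B_j)^2\le4^j,\qquad D_j-D_j\subseteq2B_j,\qquad\mathbb E[e^{-\Phi}1_{D_j}]\ge c\,\gamma_n(B_j).$$
*Then $\sum_j4^{-j}\operatorname{dist}(0,D_j)^4\le C$, where $C$ depends only on $\rho$ and $c$.*

*Proof.* Put $u=e^{-\Phi/2}$, so that $\mathbb Eu^2=1$, and let $w_j=\mathbb E[u\,\delta V_{B_j}]$. By Lemma 5.1(iii), the fields $V_{B_j}$ satisfy the hypotheses of Lemma 3.1. Take $c_j=4^{-j}w_j$ there. The Cauchy–Schwarz inequality gives $\sum4^{-j}w_j^2\le(18\sum4^{-j}w_j^2)^{1/2}$, that is,
$$\sum_j4^{-j}w_j^2\le18 .$$
It therefore suffices to prove
$$\operatorname{dist}(0,D_j)^2\le C'(\rho,c)\,(1+|w_j|). \tag{11}$$

We drop the index $j$. If $\gamma_n(D)\ge\frac c2\gamma_n(B)$, then (11) follows from Lemma 5.1(ii) with $K=D$. Suppose instead that $\gamma_n(D)<\frac c2\gamma_n(B)$. We have
$$c\,\gamma_n(B)\le\mathbb E[e^{-\Phi}1_D]\le\gamma_n(D)+\int_0^\infty e^\lambda\,\gamma_n(D\cap\{\Phi\le-\lambda\})\,d\lambda .$$
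So for some $\lambda\ge0$, the set $K=D\cap\{\Phi\le-\lambda\}$ has measure at least $\frac c2e^{-2\lambda}\gamma_n(B)$. It is a convex body, and in the notation of Lemma 5.1,
$$\Delta\le2\lambda+\log(2/c). \tag{12}$$

Since $\Phi$ is convex and $\Phi\circ T_K\le-\lambda$, almost every $y$ satisfies
$$\langle\nabla\Phi(y),V_K(y)\rangle\ge\Phi(y)-\Phi(T_K(y))\ge\Phi(y)+\lambda .$$
Multiply by $u/2$ and integrate. Using (4), $\nabla u=-\frac12u\nabla\Phi$ and $-\frac12u\Phi=u\log u\le u^2$, we get
$$\frac{\lambda\rho}2\le1-\mathbb E[u\,\delta V_K]\le1+|w|+2\sqrt\Delta .$$
The last step uses Lemma 5.1(ii) and the Cauchy–Schwarz inequality. Together with (12) this gives
$$\Delta\le\log\frac2c+\frac4\rho\big(1+|w|+2\sqrt\Delta\big),\qquad\text{so}\qquad\Delta\le2\log\frac2c+\frac{64}{\rho^2}+\frac8\rho(1+|w|).$$
Since $\operatorname{dist}(0,D)^2\le\operatorname{dist}(0,K)^2\le4\Delta$, this proves (11). ∎

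To apply the theorem we need a lower bound on the largest ball probability.

**Lemma 5.3.** *For each log-concave tilt $\mu$ of $\gamma$ there is a $c_0\in(0,1]$ such that $M(r)\ge c_0\,\gamma(B(0,r))$ for all $r>0$.*

*Proof.* Let $\ell=d\mu/d\gamma$, let $h\in\bigcup_nH_n$, and put $f_h(z)=\sqrt{\ell(h+z)\ell(h-z)}$. We claim that
$$\mu(B(h,r))\ge e^{-|h|^2/2}\,\gamma(B(0,r))\int f_h\,d\gamma. \tag{13}$$
By (2), the symmetry of $\gamma$ and the arithmetic–geometric mean inequality, the left side is at least $e^{-|h|^2/2}\int_{B(0,r)}f_h\,d\gamma$.

Royen's correlation inequality [18] states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for closed symmetric convex sets. It passes from $\mathbb R^n$ to $\Theta$ because such sets are countable intersections of symmetric slabs. If $-\log\ell$ is continuous and convex, the upper level sets of $f_h$ are closed, symmetric and convex, and (13) follows. For a general tilt, take an almost surely convergent sequence of such densities and apply Fatou's lemma on the right of (13).

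It remains to find an $h$ with $\int f_h\,d\gamma>0$. Let $S=\{\ell>0\}$, and let $Q$ be the set of finite rational combinations of the $e_k$. The set $\bigcup_{h\in Q}(2h-S)$ has positive measure and is invariant under translation by $Q$. By the zero–one law [3, Theorem 2.5.2] it has full measure. Hence $\gamma(S\cap(2h-S))>0$ for some $h\in Q$, and then $\int f_h\,d\gamma>0$ by (2). ∎

We can now prove the converse to Theorem 4.1.

**Theorem 5.4.** *For each log-concave tilt $\mu$ of $\gamma$ there is a nondecreasing $g:[0,\infty)\to[0,\infty)$ satisfying (1) such that*
$$\sup_{\theta\in\Theta_r}\|\theta\|\le g(N(r/2))\quad\text{for }0<r\le1 .$$
*In particular, $\sup_{\theta\in\Theta_r}\|\theta\|=o\big(N(r/2)^{1/4}\big)$ as $r\to0$.*

*Proof.* For $j\ge1$ let
$$b_j=\sup\{\|\theta\|:\theta\in\Theta_r,\ 0<r\le1,\ N(r/2)<4^j\},$$
with $\sup\emptyset=0$. For finitely many $j$, choose pairs $(\theta_j,r_j)$ that are admissible in these suprema. Take $\Phi_k$ and $n=n_k$ from Lemma 2.3, and put
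$$B_j=B(0,r_j)\cap H_n,\qquad D_j=B(\theta_j,r_j)\cap H_n .$$
Then $D_j-D_j\subseteq2B_j$. Spheres are null and $P_nz\to z$ almost surely, so as $k\to\infty$,
$$\gamma_n(B_j)\to\gamma(B(0,r_j)),\qquad\mathbb E[e^{-\Phi_k}1_{D_j}]\to\mu(B(\theta_j,r_j))\ge\frac{c_0}2\gamma(B(0,r_j)).$$
Also $\mathbb Ee^{-\Phi_k/2}\to2\rho:=\int\sqrt{d\mu/d\gamma}\,d\gamma>0$. By Lemma 3.2, $N_n(r_j/2)\to N(r_j/2)<4^j$.

For large $k$, Theorem 5.2 thus applies with this $\rho$ and with $c=c_0/4$. Since $\|\theta_j\|\le1+\sigma\operatorname{dist}(0,D_j)$, the sum $\sum4^{-j}\|\theta_j\|^4$ is bounded by a constant that does not depend on our choices. Hence
$$\sum_{j\ge1}4^{-j}b_j^4<\infty .$$

The sequence $(b_j)$ is nondecreasing. Let $g=b_j$ on $[4^{j-1},4^j)$ and $g=b_1$ on $[0,1)$. This function satisfies (1) and the stated bound. The last assertion follows from $g(s)^4/s\le\int_s^\infty g(v)^4v^{-2}\,dv\to0$. ∎

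For many standard priors the *small ball exponent* $\varphi(r)=-\log\gamma(B(0,r))$ has polynomial order [14]. The factor of four between the radii in Theorems 4.1 and 5.4 then plays no role.

**Corollary 5.5.** *Suppose $\varphi(r)\asymp r^{-\alpha}$ as $r\to0$, where $\alpha>0$. Let $G:(0,1]\to[0,\infty)$ be nonincreasing. There is a log-concave tilt of $\gamma$ with $\inf_{\theta\in\Theta_r}\|\theta\|\ge G(r)$ for all small $r$ if and only if*
$$\int_0^1G(r)^4\,r^{\alpha-1}\,dr<\infty .$$

*Proof.* We first show that $N(r)\asymp r^{-\alpha}$. Let $B=B(0,r)\cap H_n$ and $\varphi_n(r)=-\log\gamma_n(B)$. Since $\operatorname{dist}(y,B)\le|V_B(y)|$, Lemma 5.1(i) gives $N_n(r)\le2\varphi_n(r)$. Differentiating $\gamma_n(sB)$ at $s=1$ and using Lemma 5.1(iii), we also get
$$-r\varphi_n'(r)=n-\mathbb E|T_B|^2=2\,\mathbb E\operatorname{tr}\nabla V_B-\mathbb E|V_B|^2\le6N_n(r/2).$$
Integrate over $[r,\Lambda r]$ and let $n\to\infty$. For every $\Lambda>1$ we obtain
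$$N(r)\le2\varphi(r),\qquad\varphi(r)-\varphi(\Lambda r)\le6N(r/2)\log\Lambda .$$
Choose $\Lambda$ so that $\varphi(\Lambda r)\le\varphi(r)/2$ for small $r$. It follows that $c_1r^{-\alpha}\le N(2r)\le N(r/2)\le c_2r^{-\alpha}$ for small $r$, with constants $c_1,c_2>0$.

If the integral is finite, apply Theorem 4.1 to $g(s)=G(\min\{1,(c_1/s)^{1/\alpha}\})$. This function satisfies (1) by the substitution $s=c_1r^{-\alpha}$. Conversely, if such a tilt exists, Theorem 5.4 gives $G(r)\le g(c_2r^{-\alpha})$ for small $r$, with $g$ satisfying (1). The substitution $s=c_2r^{-\alpha}$ shows that the integral is finite. ∎

Brownian motion on $[0,1]$ has $\alpha=2$ in both the supremum norm and the $L^2$ norm [14]. For every log-concave tilt of this prior, the Bayes estimators therefore have norm $o(r^{-1/2})$. Some tilt keeps all of $\Theta_r$ at distance at least $r^{-1/2}(\log1/r)^{-\beta}$ from the origin, for all small $r$, if and only if $\beta>1/4$.

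## References

[1] R. Bassett and J. Deride. Maximum a posteriori estimators as a limit of Bayes estimators. *Math. Program.* 174, 2019. arXiv:1611.05917.

[2] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.

[5] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[6] C. Clason, T. Helin, R. Kretschmann and P. Piiroinen. Generalized modes in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 7, 2019.

[7] D. Cordero-Erausquelin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.

[8] M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems* 29, 2013.

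[9] T. Helin and M. Burger. Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems. *Inverse Problems* 31, 2015.

[10] I. Klebanov, H. Lambley and T. J. Sullivan. Classification of small-ball modes and maximum a posteriori estimators in metric spaces. arXiv:2306.16278.

[11] I. Klebanov and P. Wacker. Maximum a posteriori estimators in $\ell^p$ are well-defined for diagonal Gaussian priors. *Inverse Problems* 39, 2023.

[12] H. Lambley. Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. arXiv:2304.13622.

[13] H. Lambley and T. J. Sullivan. An order-theoretic perspective on modes and maximum a posteriori estimation in Bayesian inverse problems. arXiv:2209.11517.

[14] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.

[15] E. Mayer-Wolf and O. Zeitouni. Onsager Machlup functionals for non trace class SPDE's. *Probab. Theory Related Fields* 95, 1993.

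[16] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[17] D. Nualart. *The Malliavin Calculus and Related Topics*, second edition. Springer, 2006.

[18] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[19] B. Schmidt. Most likely balls in Banach spaces: existence and non-existence. arXiv:2309.02846.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

## A Proof of Lemma 5.1

All three parts follow from one variational principle. Let $F=\nabla f$ be a Lipschitz gradient of a convex function, with values in a convex body $K$. Define
$$J(F)=\mathbb E\big[\tfrac12|F|^2-\tfrac12|y|^2-\log\det\nabla F\big]\in(-\infty,\infty].$$
We claim that
$$J(F)\ge-\log\gamma_n(K),\quad\text{with equality for }F=T_K. \tag{14}$$
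The fiber $F^{-1}(w)=\partial f^*(w)$ has at most one point for almost every $w$. The area formula and Jensen's inequality therefore give
$$\gamma_n(K)\ge\mathbb E\big[e^{|y|^2/2-|F|^2/2}\det\nabla F\big]\ge e^{-J(F)} .$$
For $F=T_K$, the Monge–Ampère equation [16] says that the expression in brackets equals $\gamma_n(K)$ almost everywhere. This proves (14), and it shows that $\nabla T_K$ is invertible almost everywhere.

For a proximal mapping $V$, the identities (4) give
$$J(\mathrm{id}-V)=\tfrac12\mathbb E(\delta V)^2+\mathbb E\operatorname{tr}\omega(\nabla V),\qquad\omega(a)=\sum_{k\ge3}\frac{a^k}k. \tag{15}$$
The function $\omega:[0,1]\to[0,\infty]$ is convex. Hence the last term in (15) is nonnegative and convex in $V$.

*Proof of (i).* Combine (14), (15) and (4).

*Proof of (ii).* Let $X=\mathbb E(\delta V_K-\delta V_B)^2$. By symmetry, $X=\mathbb E(\delta V_{-K}-\delta V_B)^2$ as well. The map
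$$F=\tfrac14T_K+\tfrac14T_{-K}+\tfrac12T_B$$
takes values in $\frac14(K-K)+\frac12B\subseteq B$. A convex combination in a Hilbert space satisfies
$$\Big|\sum_i\lambda_ix_i\Big|^2=\sum_i\lambda_i|x_i|^2-\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2 .$$
Apply this identity in $L^2(\gamma_n)$ to the first term of (15), and apply convexity to the second. By (14),
$$-\log\gamma_n(B)\le J(F)\le\tfrac12J(T_K)+\tfrac12J(T_B)-\frac X8=-\log\gamma_n(B)+\frac\Delta2-\frac X8 .$$
Thus $X\le4\Delta$. The point $\mathbb ET_K$ lies in $K$ and equals $-\mathbb E(V_K-V_B)$, since $V_B$ is odd. By (4), its squared norm is at most $X$.

*Proof of (iii).* Write $T=T_B$ and $V=V_B$. Let $P$ be the Euclidean projection onto $\frac34B$, and let $R=\mathrm{id}-P$. For $0\le s\le1$, the map $F_s=(1-\frac34s)T+sP$ is a Lipschitz gradient of a convex function and takes values in $B$. By (14), $J(F_s)\ge J(F_0)$.

The integrand of $J(F_s)$ is convex in $s$, so its difference quotients at $0$ decrease as $s\downarrow0$. The quotient at $s=1$ has an integrable upper bound, because $\nabla F_1\ge\frac14\nabla T$. Monotone convergence gives
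$$0\le\mathbb E\Big[\langle T,P-\tfrac34T\rangle+\tfrac34n-\operatorname{tr}\big((\nabla T)^{-1}\nabla P\big)\Big]. \tag{16}$$
Since $(\nabla T)^{-1}\ge I+\nabla V$ and $\nabla P=I-\nabla R\ge0$, we have
$$\operatorname{tr}\big((\nabla T)^{-1}\nabla P\big)\ge\operatorname{tr}\big((I+\nabla V)(I-\nabla R)\big)\ge n+\operatorname{tr}\nabla V-2\operatorname{tr}\nabla R .$$
Expanding the inner product gives
$$\langle T,P-\tfrac34T\rangle=\tfrac14|y|^2+\tfrac12\langle y,V\rangle-\langle y,R\rangle+\langle V,R\rangle-\tfrac34|V|^2 ,$$
and the last two terms sum to at most $\frac13|R|^2$. Insert these bounds in (16) and use (4). The terms in $n$ cancel, leaving
$$\tfrac12\,\mathbb E\operatorname{tr}\nabla V\le\mathbb E\big[\langle y,R\rangle+\tfrac13|R|^2\big]. \tag{17}$$

Fix $y$ and put $b=\langle R,P\rangle$. Since $P$ is the projection, $b=\max_{v\in\frac34B}\langle R,v\rangle\ge0$. Hence $\max_{v\in\frac12B}\langle R,v\rangle=\frac23b$, while $\langle y,R\rangle=|R|^2+b$. It follows that
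$$|R|\operatorname{dist}(y,\tfrac12B)\ge|R|^2+\tfrac13b,\qquad\text{so}\qquad\operatorname{dist}(y,\tfrac12B)^2\ge|R|^2+\tfrac23b .$$
The second inequality is trivial when $R=0$. The integrand on the right of (17) equals $\frac43|R|^2+b$, which is at most $\frac32\operatorname{dist}(y,\frac12B)^2$. This proves (iii). ∎
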